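# The Sensor's ROC Curve Determines the Worst-Case Bandit Regret Rate in Known, Uniformly Ergodic Adversarial POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker whose task changes over time usually sees its own state only through a sensor. We study uniformly ergodic Markov decision processes with finitely many hidden states and actions, known dynamics and a known sensor. The losses are chosen by an oblivious adversary, the feedback is bandit, and there are no resets. Let $\phi(p)$ be the false-alarm level at which the sensor can detect each state with probability $p$. We prove that, for every sensor, the minimax regret under the worst such dynamics is

$$\inf_{0<p\le1}\Big\{\sqrt{T/p}+T\phi(p)\Big\},$$

up to factors polynomial in the numbers of states and actions, the mixing time and $\log T$. The upper bound holds with high probability against the steady states of all controllers, whatever their memory. The algorithm is not computationally efficient. For a sensor with finitely many outputs, the worst-case exponent is $1/2$ if every state has an output that no other state can produce, and $2/3$ otherwise. Continuous sensors realize every exponent in between.

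## 1 INTRODUCTION

An adversarial Markov decision process (A-MDP) models an agent with fixed dynamics and a loss that changes arbitrarily [7]. Ghasemi, Hashemi, Vikalo and Topcu [9] argue that an agent that runs only once, such as a robot, needs guarantees that hold with high probability. They prove a bound of $\tilde{\mathcal O}(T^{2/3})$ for uniformly ergodic A-MDPs with bandit feedback, and ask about $\tilde{\mathcal O}(\sqrt T)$.

This theory assumes that the agent sees its state exactly. One might expect the assumption to be harmless, since ergodic dynamics quickly erase the effect of a misread state. It turns out to decide the regret rate.

To compare two policies under drifting losses, a bandit learner has to alternate between them often. In a uniformly ergodic MDP, any two policies visit common states, and control can pass between them at those states at no net cost. With a noisy sensor, the learner must first recognize such a state. A strict test makes handovers rare, which slows learning. A lenient test causes false handovers, which cost loss. This is the trade-off described by the receiver operating characteristic (ROC) curve of the sensor. We show that, in the worst case over dynamics, it is the only obstacle.

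**Contribution.** Throughout, the state and action sets are finite, the dynamics are known and uniformly ergodic, the sensor is known, and the adversary is oblivious. The notation $\tilde{\mathcal O},\tilde\Theta$ hides factors polynomial in the sizes of these sets, the mixing time and logarithms.

- For every sensor and every $p$, we give an algorithm with regret $\tilde{\mathcal O}(\sqrt{T/p}+T\phi(p))$ with high probability (Theorem 1). It competes with the steady state of every controller, including controllers that never mix. It needs no observability condition and no lower bound on stationary probabilities. We make no claim about its running time.
- For every sensor, we give two-action dynamics on which this bound, at the best $p$, is tight up to the hidden factors (Theorem 2).
- We compute the resulting worst-case rates (Corollary 1). Erasing a fixed fraction of the readings, short of all of them, preserves $\sqrt T$. Misreading the state with probability $\varepsilon\le 1/2$ gives $\sqrt T+\varepsilon^{1/3}T^{2/3}$. Every exponent in $[1/2,2/3]$ occurs.

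The main step is to imitate any mixture of controllers by a policy that erases its memory whenever a test fires. The error of the imitation is proportional to the rate of false alarms, however long the policy runs between erasures.

## 2 RELATED WORK

### 2.1 FULLY OBSERVED A-MDPS

Even-Dar et al. [7] obtained $\sqrt T$ regret with full feedback. With bandit feedback, Neu et al. [13] obtained $\sqrt T$ in expectation when stationary probabilities are bounded below. Ghasemi et al. [9] obtained $T^{2/3}$ with high probability without that condition. Dekel et al. [6] proved a $T^{2/3}$ lower bound for bandits with switching costs, and hence for certain deterministic MDPs, which are not uniformly ergodic. Our lower bound uses their loss process.

### 2.2 PARTIALLY OBSERVED MDPS

Regret bounds for partially observed MDPs (POMDPs) mostly concern fixed rewards and an unknown model. Examples are $\sqrt T$ regret against memoryless policies [3] and $T^{2/3}$ regret against belief-based policies [15]. Chen et al. [5] prove a $T^{2/3}$ lower bound for episodic multi-step revealing POMDPs. There the difficulty is identifying the model, whereas our model is known. We are not aware of earlier minimax rates for POMDPs with arbitrarily changing losses along one trajectory.

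Several of our tools are borrowed. We use the filter contraction of Boyen and Koller [4], barycentric spanners [2], the confidence bonus of EXP3.P [1], implicit exploration [12, 9], and delayed updates [13, 9]. Erasing memory at random times is in the spirit of Nummelin splitting [14]. Our outer learner solves a linear bandit with corrupted samples, a problem treated by other methods in [11].

Table 1: Regret for known, uniformly ergodic dynamics, up to hidden factors.

| Reference | Sensor | Feedback | Regret | Type |
|---|---|---|---|---|
| [7] | perfect | full | $\sqrt T$ | expected |
| [13] | perfect | bandit | $\sqrt T$ | expected; stationary probabilities bounded below |
| [9] | perfect | bandit | $T^{2/3}$ | high probability |
| This work | arbitrary, known | bandit | $\inf_p\{\sqrt{T/p}+T\phi(p)\}$ | high probability; tight for worst-case dynamics |

## 3 BACKGROUND AND PRELIMINARY

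### 3.1 PARTIALLY OBSERVED MARKOV DECISION PROCESS

The state set $\mathcal S$ and action set $\mathcal A$ are finite, with $|\mathcal S|\ge2$ and $d=|\mathcal S||\mathcal A|$. A *sensor* assigns to each state $s$ a distribution $\mathsf O(\cdot|s)$ on a standard Borel space.

The adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^{\mathcal S\times\mathcal A}$ in advance. In round $t$, the learner sees $o_t\sim\mathsf O(\cdot|s_t)$, chooses $a_t$, and observes the number $\ell_t(s_t,a_t)$. The next state is $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$. The learner knows $\mathcal P$ and $\mathsf O$. We write $\mathrm{TV}$ for total variation distance.

**Definition 1** ([7, 9]). *The dynamics are uniformly ergodic with mixing time $\tau\ge1$ if the transition matrix of every stationary state-feedback policy contracts $\mathrm{TV}$ by the factor $e^{-1/\tau}$.*

Put $\alpha=1/(2\tau)$. Applying the definition to point masses gives

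$$\mathrm{TV}\big(\mathcal P(\cdot|s,a),\mathcal P(\cdot|s',a')\big)\le1-\alpha\qquad\text{for all }s\ne s'\text{ and all }a,a'.\tag{1}$$

### 3.2 OCCUPANCY MEASURE AND REGRET

A *controller* has a memory $m_t$ in a standard Borel space and draws $(a_t,m_{t+1})$ from a fixed kernel given $(m_t,o_t)$. A *steady state* is an invariant law of $(m_t,s_t)$. Its *occupancy measure* is the resulting law of $(s_t,a_t)$.

Let $\mathcal K\subset\mathbb R^d$ be the set of all these occupancy measures. It covers memoryless policies, finite-state controllers, periodic controllers, and belief-based policies that have an invariant law. The regret is

$$\mathcal R_T=\sum_{t=1}^T\ell_t(s_t,a_t)-\inf_{\rho\in\mathcal K}\sum_{t=1}^T\langle\rho,\ell_t\rangle .$$

For a perfect sensor, $\mathcal K$ is the usual occupancy polytope, and the benchmark is within $2(1+\tau)$ of that of [7, 9].

### 3.3 THE ROC CURVE OF A SENSOR

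A *test* is a measurable function $\psi$ from observations to $[0,1]$. Write $\mathbb E_s\psi$ for its mean under $\mathsf O(\cdot|s)$.

**Definition 2.** *For $p\in[0,1]$, let*

$$\phi_s(p)=\min\Big\{\sum_{s'\ne s}\mathbb E_{s'}\psi:\ \mathbb E_s\psi=p\Big\},\qquad\phi=\max_s\phi_s,$$

$$\Psi_s(T)=\inf_{0<p\le1}\Big\{\sqrt{T/p}+T\phi_s(p)\Big\},\qquad\Psi(T)=\inf_{0<p\le1}\Big\{\sqrt{T/p}+T\phi(p)\Big\}.$$

The minimum is attained, by the Neyman–Pearson lemma. Mixing and scaling tests shows that $\phi_s$ is convex and nondecreasing. The constant test gives $\phi_s(p)\le|\mathcal S|p$.

## 4 EXPONENTIAL WEIGHTS WITH TRIGGERED FORGETTING

Fix $p\in(0,1]$ and $\delta\in(0,1)$, and put

$$\iota=\log(3d\tau T/\delta),\qquad r=\frac p{2|\mathcal S|},\qquad W=\Big\lceil\frac{16\tau\iota}r\Big\rceil,\qquad N=\lfloor T/W\rfloor .$$

Time is divided into $N$ blocks of $W$ rounds. We assume $W\le T/2$, since otherwise the bound of Theorem 1 is trivial. Let $\mathcal Z\subset\mathcal K$ be a $1/T$-net in $\ell_1$ with $|\mathcal Z|\le(3T)^d$. We call its elements *labels*, and fix a controller and a steady state for each.

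### 4.1 FORGETTING THE PAST

**Proposition 1.** *There is a randomized rule that, given an observation, either does nothing or raises a flag $f\in\mathcal S$. In every state $s$, it raises a flag with probability exactly $r$, and a flag other than $s$ with probability at most $\phi(p)$.*

*Proof.* If $\phi(p)>r$, raise a fixed flag with probability $r$. Otherwise let $\psi_f$ attain $\phi_f(p)$. Define $Q_{sf}=\mathbb E_s\psi_f/p$ for $s\ne f$, and $Q_{ss}=0$. The row sums of $Q$ are at most $|\mathcal S|\phi(p)/p\le1/2$. Hence $\lambda\mapsto\mathbf 1-Q\lambda$ is a contraction of $[0,1]^{\mathcal S}$ and has a fixed point $\lambda$.

Raise flag $f$ with probability $\lambda_f\psi_f(o)/(2|\mathcal S|)$. In state $s$, the total probability is $r(\lambda_s+(Q\lambda)_s)=r$. Each flag $f\ne s$ has probability at most $\phi(p)/(2|\mathcal S|)$. ∎

Whether a flag is raised is therefore independent of the current state and of the past. Let $\Gamma(\cdot|s)$ be the law of the flag given that one is raised. Let $\mathsf O^\circ(\cdot|s)$ be the law of the observation given that none is raised. The *age* of a round is the time since the latest flag, so a flagged round has age $0$.

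For a distribution $q$ on $\mathcal Z$, the *target process* draws $z\sim q$ once and runs the controller of $z$ in its steady state. Flags are generated alongside and ignored. In this process $(z,s_t,a_t)$ has law $\xi^q(z,s,a)=q(z)z(s,a)$. Let $\nu^q$ be its state marginal, and let $\xi_k^q$ be its law given age $k$. Stationarity and the independence of the flag times from $z$ give

$$\xi^q=\sum_{k\ge0}r(1-r)^k\xi^q_k,\qquad\mathrm{TV}(\xi^q_k,\xi^{q'}_k)=\mathrm{TV}(q,q').\tag{2}$$

The target process never changes its label, so it cannot be used to compare labels. We imitate it by a *segment policy*. Such a policy starts at a flag and sees only the value of that flag and the later observations. In each round it outputs a label and an action.

**Lemma 1** (Imitation). *Let $\Lambda=C_0\tau^3\iota^{3/2}$ for a suitable universal constant $C_0$. For every $q$ there is a segment policy $\pi^q$ with the following property. Start it from $s\sim\nu^q$ and $f\sim\Gamma(\cdot|s)$, with later observations drawn from $\mathsf O^\circ$. Then the law $\tilde\xi^q_k$ of its label, state and action at age $k$ satisfies*

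$$\sum_{k\ge0}r(1-r)^k\,\mathrm{TV}(\tilde\xi^q_k,\xi^q_k)\le\epsilon_0:=2\Lambda\phi(p)+2/T .$$

The proof is in Appendix B. Restarting the original controllers as though each flag were true would give only an error of order $\phi(p)/r$, because one false flag can spoil a whole segment. Lemma 1 removes the factor $1/r$, and this is what makes our bounds match.

### 4.2 ESTIMATING THE LOSS

The error in Lemma 1 may fall entirely on rare labels. We therefore need an estimator whose *range*, as well as its variance, is small on average.

**Proposition 2** (Peeling). *Let $q$ have full support on $\mathcal Z$. For each $x\in\mathcal Z$ there are a depth $u(x)\in(0,1]$ and weights $w_x\in\mathbb R^{\mathcal Z}$ with*

$$\sum_zw_x(z)\,z=x,\qquad\|w_x\|_1\le d,\qquad|w_x(z)|\le\frac{d\,q(z)}{u(x)},$$

*and $q\{x:u(x)\le v\}\le v$ for every $v\in[0,1]$.*

*Proof.* Every finite subset of $\mathbb R^d$ has a barycentric spanner [2]: at most $d$ of its elements that express each of its elements with coefficients in $[-1,1]$.

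Remove mass from $q$ continuously at total rate one, taking it equally from the elements of a spanner of the remaining support. Choose a new spanner whenever an element is exhausted. Let $u(x)$ be the time at which $x$ is exhausted. Only mass $v$ is removed by time $v$, which proves the last claim.

At every time before $u(x)$, the current spanner expresses $x$. Let $w_x$ be the average of these coefficient vectors over $[0,u(x)]$. An element $z$ spends time at most $d\,q(z)$ in spanners, and the other claims follow. ∎

For a learning rate $\eta$ and the implicit exploration parameter $\gamma=4d\eta$, define

$$B(x)=\frac d{u(x)+\gamma},\qquad g_x(z)=\frac{u(x)}{u(x)+\gamma}\cdot\frac{w_x(z)}{q(z)} .$$

Proposition 2 gives

$$|g_x|\le B(x)\le\frac1{4\eta},\qquad\sum_zq(z)|g_x(z)|\le d,\qquad\sum_zq(z)g_x(z)\,z=\big(1-4\eta B(x)\big)x.\tag{3}$$

We take $\eta=1/(\iota\sqrt{\tau dN})$, for which $1/\gamma\le T$. Under $q$, the depth stochastically dominates a uniform variable on $[0,1]$. Therefore

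$$\langle q,B\rangle\le d\log(1+1/\gamma)\le d\iota.\tag{4}$$

### 4.3 POLICY UPDATE

Set

$$\epsilon=35\tau\iota\,(2\epsilon_0+17\eta d\iota)+1/T,\qquad\beta=3\epsilon+\eta d .$$

**Algorithm 1** Exponential Weights with Triggered Forgetting

Set $\tilde\ell_1=0$. For blocks $n=1,\dots,N$:

1. Let $q_n(x)\propto\exp\big(-\eta\sum_{j\le n-2}\tilde\ell_j(x)\big)$ on $\mathcal Z$. Compute $B_n$ and $g_{n,x}$ from $q_n$.
2. At every flag in the block, discard the running segment policy and start $\pi^{q_n}$. Follow it until the next flag, even if that falls in a later block.
3. Pick one round of the block uniformly at random. Record its label $\hat z_n$ and its loss $\hat y_n$.
4. If $n\ge2$, set $\hat\ell_n(x)=\hat y_n\,g_{n,x}(\hat z_n)$ and $\tilde\ell_n(x)=\hat\ell_n(x)-\beta B_n(x)$.

Before the first flag and after block $N$, act arbitrarily.

## 5 REGRET ANALYSIS

### 5.1 BOUND ON THE RANDOM REGRET

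**Theorem 1.** *Let the dynamics be known and uniformly ergodic with mixing time $\tau$, and let the sensor be known. For every $p\in(0,1]$, $\delta\in(0,1)$, initial state and oblivious loss sequence, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathcal R_T\le C\,\iota^{5/2}\,\tau\sqrt{|\mathcal S|\,d^3\,T/p}\;+\;C\,\iota^{7/2}\,\tau^4d\;T\phi(p),$$

*where $C$ is a universal constant.*

**Remark 1.** For a perfect sensor, $\phi\equiv0$. Theorem 1 then gives the high-probability $\sqrt T$ rate asked about in [9], although for a different algorithm.

Let $\mathcal F_n$ contain everything up to the end of block $n$, including hidden states. Both $q_{n-1}$ and $q_n$ are $\mathcal F_{n-2}$-measurable. Write $z_t$ for the label output in round $t$. The next lemma is proved in Appendix C.

**Lemma 2** (Tracking). *For $n\ge2$ and $t$ in block $n$, the law of $(z_t,s_t,a_t)$ given $\mathcal F_{n-2}$ is within total variation distance*

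$$35\tau\iota\big(2\epsilon_0+\mathrm{TV}(q_n,q_{n-1})\big)+1/T$$

*of $\xi^{q_n}$.*

*Proof of Theorem 1.* By the choice of parameters,

$$\beta d\iota T=\mathcal O\big(\iota^2\sqrt{\tau d^3WT}+d\tau\Lambda\iota^2\,T\phi(p)\big).\tag{5}$$

The right side has the order of the claimed bound. We may therefore assume $\beta\le1$, since otherwise the claim is trivial. Then $|\tilde\ell_n|\le2B_n\le1/(2\eta)$.

**Stability.** Since $q_{n+1}\propto q_ne^{-\eta\tilde\ell_{n-1}}$, consecutive distributions are within a factor $e$ of each other, and

$$|q_{n+1}(x)-q_n(x)|\le3\eta\,q_n(x)\big(|\tilde\ell_{n-1}(x)|+\langle q_n,|\tilde\ell_{n-1}|\rangle\big).\tag{6}$$

By (4), $\mathrm{TV}(q_{n+1},q_n)\le6e\eta d\iota\le17\eta d\iota$. The distance in Lemma 2 is thus at most $\epsilon$.

**Moments.** Let $\bar\ell_n$ be the average loss vector of block $n$, and let $\bar y_n$ be the learner's average loss in that block. Write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_{n-2}]$. Lemma 2 and (3) give

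$$\begin{aligned}
&\mathbb E_n\bar y_n\le\textstyle\sum_xq_n(x)\langle x,\bar\ell_n\rangle+\epsilon,\\
&\big|\mathbb E_n\hat\ell_n(x)-(1-4\eta B_n(x))\langle x,\bar\ell_n\rangle\big|\le2\epsilon B_n(x),\\
&\eta\,\mathbb E_n\hat\ell_n(x)^2\le\eta\big(dB_n(x)+\epsilon B_n(x)^2\big)\le(\eta d+\epsilon)B_n(x).
\end{aligned}\tag{7}$$

**Decomposition.** Put $v_n=14\eta\langle q_n,\tilde\ell_n^2\rangle$. For $x\in\mathcal Z$, with sums over $2\le n\le N$,

$$\sum_n\big(\bar y_n-\langle x,\bar\ell_n\rangle\big)=\underbrace{\sum_n\big(\bar y_n-\langle q_n,\tilde\ell_n\rangle+v_n\big)}_{\rm I}+\underbrace{\sum_n\big(\langle q_n,\tilde\ell_n\rangle-\tilde\ell_n(x)-v_n\big)}_{\rm II}+\underbrace{\sum_n\big(\tilde\ell_n(x)-\langle x,\bar\ell_n\rangle\big)}_{\rm III}.$$

**Term I.** By (4), each summand is $\mathcal O(d\iota)$ in absolute value. By (4) and (7), its conditional mean is at most $\mathcal O(\beta d\iota)$. Apply Azuma's inequality separately to even and odd $n$. With probability at least $1-\delta/2$,

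$${\rm I}\le\mathcal O\big(N\beta d\iota+d\iota^{3/2}\sqrt N\big).$$

**Term II.** The standard exponential-weights inequality reads

$$\sum_n\big(\langle q_{n+1},\tilde\ell_n\rangle-\tilde\ell_n(x)\big)\le\frac{\log|\mathcal Z|}\eta+\eta\sum_n\langle q_{n+1},\tilde\ell_n^2\rangle .$$

By (6) and Cauchy–Schwarz,

$$\langle q_n-q_{n+1},\tilde\ell_n\rangle\le3\eta\big(\langle q_n,\tilde\ell_{n-1}^2\rangle+\langle q_n,\tilde\ell_n^2\rangle\big).$$

Using $q_{n+1}\le e\,q_n$ and $4e+3<14$, we obtain ${\rm II}\le\log|\mathcal Z|/\eta$.

**Term III.** We have $e^y\le1+y+y^2$ for $y\le1$. Together with (7) and $\beta=3\epsilon+\eta d$, this gives

$$\mathbb E_n\exp\big(\eta(\tilde\ell_n(x)-\langle x,\bar\ell_n\rangle)\big)\le1 .$$

Apply Markov's inequality to each parity and each $x$. With probability at least $1-\delta/2$, we have ${\rm III}\le2\log(4|\mathcal Z|/\delta)/\eta$ for all $x$.

The three terms total $\mathcal O(N\beta d\iota+\iota^2\sqrt{\tau d^3N})$. Multiply by $W$. Add $2W$ for the omitted rounds and $1$ for the net. The theorem follows from (5) and $W=\mathcal O(\tau\iota|\mathcal S|/p)$. ∎

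### 5.2 LOWER BOUND

**Theorem 2.** *For every sensor and every state $s^*$, there are dynamics with two actions and mixing time $2$ with the following property. For every $T\ge2$ and every learner, some oblivious loss sequence forces*

$$\mathbb E\,\mathcal R_T\ge\frac{c\,\Psi_{s^*}(T)}{|\mathcal S|\log T},$$

*where $c>0$ is universal. Moreover, $\max_s\Psi_s(T)\ge\Psi(T)/2$.*

We use the following form of the construction of Dekel et al. [6]. Appendix D gives a proof for completeness.

**Lemma 3.** *For $T\ge2$ and $m\ge1$, there are a random bit $\chi$ and random functions $L_t:\{0,1\}\to[0,\frac12]$ with $L_t(\chi)\le L_t(1-\chi)$ that have the following property. A player chooses $i_t$ and observes $L_t(i_t)$. It may also observe a process driven only by its own choices and independent noise. If its number of switches $M$ satisfies $\mathbb EM+1\le m$, then*

$$\mathbb E\sum_t\big(L_t(i_t)-L_t(\chi)\big)\ge\frac{c'\,T}{\sqrt m\,\log T}$$

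*for a universal $c'>0$.*

*Proof of Theorem 2.* The dynamics ignore the current state. Action $1$ leads to $s^*$. Action $0$ leads to $s^*$ with probability $\frac12$, and otherwise to a uniformly chosen other state. Any two rows overlap by $\frac12$, so Definition 1 holds with $\tau=2$.

Write $\Psi_*=\Psi_{s^*}(T)$. Apply Lemma 3 with $m=8T^2/\Psi_*^2+2$, and set

$$\ell_t(s,a)=L_t(a)+\tfrac12\,\mathbb I\{a=1,\ s\ne s^*\}.$$

Always playing $\chi$ has steady-state loss $L_t(\chi)$. Let $F$ count the rounds with $a_t=1$ and $s_t\ne s^*$. Then

$$\mathcal R_T\ge\sum_t\big(L_t(a_t)-L_t(\chi)\big)+F/2,$$

and both terms are nonnegative. We may therefore assume $\mathbb EF<\Psi_*/(4|\mathcal S|)$.

Taking $p=(|\mathcal S|^2T)^{-1/3}$ in Definition 2 gives $\Psi_*^3\le8|\mathcal S|T^2$. Hence $\mathbb EF<2T^2/\Psi_*^2$, and $T/\sqrt m$ is at least a constant times $\Psi_*/|\mathcal S|$. By Lemma 3, it remains to show $\mathbb EM+1\le m$.

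Let $p_0=4T/\Psi_*^2$. If $p_0\ge1$, then $M+1\le T\le m$. Otherwise $\sqrt{T/p_0}=\Psi_*/2$, and so $T\phi_{s^*}(p_0)\ge\Psi_*/2$.

Let $U$ count the rounds with $a_{t-1}=0$, $a_t=1$ and $s_t=s^*$. Then $M\le2(U+F)+1$. When $a_{t-1}=0$, the state $s_t$ is freshly drawn, and the probability of playing $1$ given the past is a test $\psi_t(o_t)$. Put $p_t=\mathbb E_{s^*}\psi_t$ in these rounds and $p_t=0$ in the others. Then $\mathbb EU=\frac12\sum_t\mathbb Ep_t$, and Jensen's inequality gives

$$\mathbb EF\ge\frac1{2|\mathcal S|}\sum_t\mathbb E\,\phi_{s^*}(p_t)\ge\frac T{2|\mathcal S|}\,\phi_{s^*}\!\Big(\frac{2\,\mathbb EU}T\Big).$$

Our assumption on $\mathbb EF$ forces $2\mathbb EU/T\le p_0$. Thus $\mathbb EU\le2T^2/\Psi_*^2$ and $\mathbb EM+1\le m$.

For the last claim, let $p_1=4T/\Psi(T)^2$. If $p_1\ge1$, every $\Psi_s(T)$ is at least $\sqrt T\ge\Psi(T)/2$. Otherwise some $s$ has $T\phi_s(p_1)\ge\Psi(T)/2$. For this $s$, the first term in $\Psi_s$ is at least $\Psi(T)/2$ when $p\le p_1$, and the second is when $p\ge p_1$. ∎

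### 5.3 RATES FOR PARTICULAR SENSORS

**Corollary 1.** *Fix $|\mathcal S|\ge2$, $|\mathcal A|\ge2$, $\tau\ge2$ and a known sensor. The minimax expected regret against oblivious losses, under the worst known dynamics with mixing time $\tau$, is $\tilde\Theta(\Psi(T))$. In particular:*

1. *Suppose the sensor has finitely many outputs. If every state has an output that only it can produce, the rate is $\sqrt T$. Otherwise it is $T^{2/3}$.*
2. *Suppose the sensor reports the state, but with probability $\varepsilon\le\frac12$ reports a uniformly chosen other state. The rate is $\sqrt T+\varepsilon^{1/3}T^{2/3}$, uniformly in $\varepsilon$.*
3. *For two states observed through Gaussians with distinct means and equal variance, the rate is $T^{2/3}e^{-\Theta(\sqrt{\log T})}$.*
4. *For two states with observation densities $(1+\kappa)o^\kappa$ and $(1+\kappa)(1-o)^\kappa$ on $[0,1]$, where $\kappa>0$, the rate is $T^{(2+\kappa)/(3+2\kappa)}$. These exponents fill the interval $(\frac12,\frac23)$.*

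*In items 1, 3 and 4, the constants depend on the sensor.*

*Proof.* Combine Theorem 1 at $\delta=1/T$ with Theorem 2, duplicating actions if necessary. It remains to compute $\phi$ and balance the two terms of $\Psi$.

1. Private outputs give $\phi(p)=0$ for small $p$. If $s$ has no private output, then $\sum_{s'\ne s}\mathsf O(o|s')\ge c\,\mathsf O(o|s)$ for all $o$ and some $c>0$. Hence $\phi(p)=\Theta(p)$.
2. We have $\phi(p)\ge\varepsilon p/(1-\varepsilon)$, with equality for $p\le1-\varepsilon$.
3. Threshold tests are optimal. Gaussian tail estimates give $\phi(p)=p\,e^{-\Theta(\sqrt{\log(1/p)})}$ as $p\to0$.
4. Threshold tests are optimal. The test $o\le h$ detects the second state with probability $\Theta(h)$ and has false-alarm probability $h^{1+\kappa}$. By symmetry, $\phi(p)=\Theta(p^{1+\kappa})$. ∎

The dynamics in Theorem 2 have zero entries. Bounding all transition probabilities below, which implies the condition of [13], does not restore the $\sqrt T$ rate.

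**Proposition 3.** *There are dynamics with four states, eight actions, mixing time $2$ and all transition probabilities at least $\frac18$ with the following property. Under the sensor of item 2 with $0<\varepsilon\le\frac1{10}$, the minimax expected regret is at least $c\,\varepsilon^{1/3}T^{2/3}/\log T-1$ for all $T\ge2$.*

*Proof.* Colour two states $0$ and two states $1$. An action is a pair $(g,i)\in\mathcal S\times\{0,1\}$. It leads to each state of colour $i$ with probability $\frac38$, and to each other state with probability $\frac18$. The loss is $L_t(i)$ plus a penalty. The penalty is $0$ if $s=g$, is $\frac14$ if $s\ne g$ has colour $i$, and is $\frac12$ otherwise.

Let $t\ge2$, and let $\mu$ be the law of $s_t$ given $i_{t-1}$. The posterior has weights $(1-\varepsilon)\mu(o_t)$ at $o_t$ and $\varepsilon\mu(s)/3$ elsewhere, with total at most $1$. Compare an action $(g,i)$ with $(o_t,i_{t-1})$.

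- If $g\ne o_t$, the expected penalty rises by at least $\frac{1-\varepsilon}{32}-\frac\varepsilon6\ge\frac\varepsilon{96}$.
- If $g=o_t$ and $i\ne i_{t-1}$, it rises by at least $\frac\varepsilon{12}(\frac38-\frac28)=\frac\varepsilon{96}$.

By symmetry, the expected penalty of $(o_t,i_{t-1})$ equals the steady-state penalty of the policy $o\mapsto(o,\chi)$. Therefore

$$\mathbb E\mathcal R_T\ge\mathbb E\sum_t\big(L_t(i_t)-L_t(\chi)\big)+\frac\varepsilon{96}\,\mathbb EM-\frac12 .$$

Take $m=(T/\varepsilon)^{2/3}$ in Lemma 3. If $\mathbb EM+1\le m$, the first term gives the claim. Otherwise the second does. ∎

## 6 CONCLUSION AND FUTURE WORK

For known, uniformly ergodic dynamics with bandit feedback and oblivious losses, the worst-case regret rate is determined by the ROC curve of the sensor. What matters is how certain the sensor can occasionally be. A sensor that is almost always silent but never wrong permits $\sqrt T$ regret, while one that is almost always right may not.

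Our result is tight for each sensor, but not for each pair of sensor and dynamics. A characterization at that level remains open. We have not optimized the dependence on $|\mathcal S|$, $|\mathcal A|$ and $\tau$. Unknown dynamics and efficient implementations are also left open.

## A INTERMEDIATE LEMMAS

This appendix applies to any sensor and any finite action set whose transitions satisfy (1). Write $\mathcal P_a$ for the transition matrix of action $a$. Put $\theta=\alpha/(2|\mathcal S|T^2)$, so that $\log(1/\theta)\le2\iota$.

**Lemma 4** (Filter stability [4]). *Let $b$ and $b'\ge\theta b$ be priors. Run any policy from the true prior $b$, with or without an initial observation. Let $b_j$ and $b'_j$ be the posteriors after $j$ transitions, computed from the two priors. Then*

$$\mathbb E\,\mathrm{TV}(b_j,b'_j)\le(1-\alpha)^{j/2}\sqrt\iota,\qquad\sum_j\mathbb E\,\mathrm{TV}(b_j,b'_j)\le D:=4\tau\sqrt\iota .$$

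*Proof.* A stochastic matrix whose rows pairwise overlap by at least $\alpha$ contracts relative entropy by the factor $1-\alpha$ [4]. By the chain rule, conditioning on an observation does not increase it in expectation. So $\mathbb E\,\mathrm{KL}(b_j\|b'_j)\le(1-\alpha)^j\log(1/\theta)$. Pinsker's and Jensen's inequalities finish the proof. ∎

Fix costs $c_0,\dots,c_{T-1}$ that map states and actions to $[0,1]$. Let $V_k(b)$ be the optimal expected cost from stage $k$ onward, when the posterior at the time of acting is $b$. Set $V_T=0$.

**Lemma 5** (Value of information). *If $C_0$ is large enough, then $V_0(b')\le V_0(b)+\Lambda\,\mathrm{TV}(b,b')+1/T$ for all $b,b'$.*

*Proof.* Let $\sigma=\max_k(\max V_k-\min V_k)$, which is finite.

**Step 1: a Lipschitz bound in terms of $\sigma$.** Fix $k$ and $b$. Let $\tilde b$ be the mixture of $b$ with the uniform law, giving the latter weight $1/(2T^2)$. Then $\tilde b\ge\theta\delta_s$ for every point mass $\delta_s$. Take an optimal policy for $\tilde b$ at stage $k$, and let $v(s)\in[0,T]$ be its cost from state $s$.

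Run this policy from $s$. At stage $j$, let $b_j$ be the true posterior and $\tilde b_j$ the posterior computed from $\tilde b$. Given the history and the action, define

$$F_j(s')=c_j(s',a_j)+\mathbb E\big[V_{j+1}(\tilde b_{j+1})\mid s_j=s'\big].$$

The values of $F_j$ lie in an interval of length $1+\sigma$. Bellman's equation gives $V_j(\tilde b_j)=\langle\tilde b_j,F_j\rangle$. Telescoping and Lemma 4 yield

$$|v(s)-V_k(\tilde b)|=\Big|\sum_{j\ge k}\mathbb E\langle b_j-\tilde b_j,F_j\rangle\Big|\le(1+\sigma)D .$$

Thus the values of $v$ lie in an interval of length $2(1+\sigma)D$.

Changing the prior between $b$ and $\tilde b$ changes the cost of any policy by at most $1/(2T)$. Hence $\langle b,v\rangle\le V_k(b)+1/T$. Since $V_k(b')\le\langle b',v\rangle$, we obtain

$$V_k(b')\le V_k(b)+2(1+\sigma)D\;\mathrm{TV}(b,b')+1/T.\tag{8}$$

**Step 2: bounding $\sigma$.** Let $h=1+\lceil4\tau\log(16\tau\iota)\rceil=\mathcal O(\tau\iota)$. Let stage $k$ attain $\sigma$. If $k+h>T$, then $\sigma\le h$, so assume $k+h\le T$.

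Let $b$ maximize $V_k$ and let $b^*$ minimize it. Take a deterministic optimal policy $\pi$ for $b^*$, with first action $a$. By (1), there is a distribution $\omega$ such that both $b\mathcal P_a$ and $b^*\mathcal P_a$ dominate $\alpha\omega$. Under either prior, we may therefore regard $s_{k+1}$ as drawn from $\omega$ on a hidden event of probability $\alpha$.

Run $\pi$. Write $\mathbb E_\omega$ for expectation given this event, and $\omega_h$ for the posterior at stage $k+h$ given the event. Write $b_h$ for the posterior at that stage computed from $b$. Lemma 4, applied to $\omega$ and $b\mathcal P_a$ with $h-1$ transitions, gives $\mathbb E_\omega\mathrm{TV}(\omega_h,b_h)\le1/(4D)$.

From $b$, follow $\pi$ for $h$ stages and then act optimally. By (8),

$$V_k(b)\le h+\alpha\Big(\mathbb E_\omega V_{k+h}(\omega_h)+\frac{1+\sigma}2+1\Big)+(1-\alpha)\max V_{k+h}.$$

From $b^*$, condition on whether the hidden event occurred. The remaining cost of $\pi$ is at least the optimal value at the resulting posterior, so

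$$V_k(b^*)\ge\alpha\,\mathbb E_\omega V_{k+h}(\omega_h)+(1-\alpha)\min V_{k+h}.$$

Subtracting gives $\sigma\le h+\alpha(3+\sigma)/2+(1-\alpha)\sigma$. Hence $\sigma\le2h/\alpha+3=\mathcal O(\tau^2\iota)$. Substituting into (8) proves the lemma. ∎

## B PROOF OF LEMMA 1

Consider the $T$-stage problem with sensor $\mathsf O^\circ$ and action set $\mathcal Z\times\mathcal A$, where the label does not affect transitions. Fix arbitrary costs $c_k(z,s,a)\in[0,1]$ for $0\le k<T$.

Condition the target process on a flag at stage $0$ and on no flag afterwards. The probabilities of these events do not depend on the state. So $s_0\sim\nu^q$, the transitions are unchanged, and the later observations follow $\mathsf O^\circ$. Given $s_0$, the label, the initial memory and the initial observation act only as a random seed. The conditioned process is therefore a randomized policy started from $\delta_{s_0}$, and

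$$\sum_{k<T}\langle c_k,\xi^q_k\rangle\ge\mathbb E\,V_0(\delta_{s_0}).$$

A segment policy starts with the posterior $b_f$ of $s_0$ given the flag $f$. By the triangle inequality through $\delta_f$ and Proposition 1,

$$\mathbb E\,\mathrm{TV}(b_f,\delta_{s_0})\le2\Pr(f\ne s_0)\le2\phi(p)/r .$$

The best segment policy has cost $\mathbb EV_0(b_f)$. By Lemma 5, its laws $\tilde\xi_k$ satisfy

$$\sum_{k<T}\langle c_k,\tilde\xi_k-\xi^q_k\rangle\le2\Lambda\phi(p)/r+1/T .$$

This policy depends on the costs. However, the sequences $(\tilde\xi_k)_{k<T}$ produced by randomized segment policies form a bounded convex set in a finite-dimensional space. Apply the minimax theorem [8] to its closure. At the price of another $1/T$, one policy satisfies the inequality for all costs simultaneously. Maximizing over the costs gives

$$\sum_{k<T}\mathrm{TV}(\tilde\xi^q_k,\xi^q_k)<2\Lambda\phi(p)/r+2/T .$$

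For a fixed policy, the left side is continuous in $q$. By compactness, finitely many policies serve all $q$, so the choice can be made measurably.

Extend $\pi^q$ arbitrarily to ages $k\ge T$. These ages have total weight $(1-r)^T\le1/T$, because $rT\ge rW\ge\iota$. Every other age has weight at most $r\le1/4$. The lemma follows. ∎

## C PROOF OF LEMMA 2

Condition on $\mathcal F_{n-2}$, so that $q_{n-1}$ and $q_n$ are fixed. Put $\epsilon'=2\epsilon_0+\mathrm{TV}(q_n,q_{n-1})$. Let $Y_t$ consist of the running segment policy, its history and random seed, and $(z_t,s_t,a_t)$. During blocks $n-1$ and $n$, the process $Y_t$ is a Markov chain.

**An almost invariant family of laws.** Let $q(t)=q_n$ for $t$ in block $n$, and $q(t)=q_{n-1}$ for all earlier integers $t$. Define a law $\mu_t$ for $Y_t$ as follows. Draw an age $k$ with probability $r(1-r)^k$. Start $\pi^{q(t-k)}$ from $\nu^{q(t-k)}$, and run it to age $k$.

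By Lemma 1 and (2), the $(z,s,a)$-marginal of $\mu_t$ is within $\epsilon'$ of both $\xi^{q_{n-1}}$ and $\xi^{q_n}$.

Apply one step of the chain to $\mu_t$. With probability $1-r$ there is no flag, and we obtain exactly the part of $\mu_{t+1}$ with positive age. With probability $r$ a new segment starts. One transition maps $\xi^q$ to $\nu^q$, so the initial state of this segment has a law within $\epsilon'$ of $\nu^{q(t+1)}$. One step therefore maps $\mu_t$ to within $r\epsilon'$ of $\mu_{t+1}$.

Start the chain from this family at the end of block $n-2$. Throughout block $n$, its $(z,s,a)$-marginal is then within $(2Wr+1)\epsilon'\le35\tau\iota\,\epsilon'$ of $\xi^{q_n}$.

**Forgetting the initial condition.** It remains to couple two copies of the chain, with arbitrary starting laws, so that they agree by the end of block $n-1$ with probability at least $1-1/T$. We use maximal couplings [10]. Give both copies the same flag times. If their hidden states agree at a flag, give them the same flag. Both then discard their memory, and they can be kept equal from then on.

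Condition on both copies at a flag time $t$. For $j\ge1$, consider the two laws of $s_{t+j}$ given that no flag occurs strictly between $t$ and $t+j$. Let $\vartheta_j$ be their overlap, that is, one minus their distance. Under a maximal coupling, the states differ with probability $1-\vartheta_j$. In that case (1) lets the next states agree with probability at least $\alpha$, whatever the two actions are. Hence $\vartheta_{j+1}\ge\alpha(1-\vartheta_j)$, and so $\vartheta_j+\vartheta_{j+1}\ge\alpha$.

Draw the time of the next flag, and couple the two segments so that the states at that flag are maximally coupled. They agree with probability

$$\sum_{j\ge1}r(1-r)^{j-1}\vartheta_j\ge\alpha\sum_{i\ge1}r(1-r)^{2i-1}=\alpha\,\frac{1-r}{2-r}\ge\frac\alpha3 .$$

After $\lceil6\tau\iota\rceil+1$ flags, the copies are uncoupled with probability at most $e^{-\iota}\le1/(2T)$. The number of flags in a block is binomial with mean at least $16\tau\iota$. By Chernoff's bound, it falls below $8\tau\iota$ with probability at most $e^{-2\iota}\le1/(2T)$. Since $8\tau\iota\ge\lceil6\tau\iota\rceil+1$, the lemma follows. ∎

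## D PROOF OF LEMMA 3

We follow [6]. Put

$$n=\lfloor\log_2T\rfloor+1,\qquad\zeta=\frac1{32\sqrt n},\qquad\Delta=\frac\zeta{2\sqrt{nm}} .$$

Let $t^-$ be $t$ minus the largest power of two dividing $t$. Let $G_0=0$, and let the increments $G_t-G_{t^-}$ be independent $\mathcal N(0,\zeta^2)$ variables. Draw $\chi$ uniformly. Let $L_t(i)$ be $\frac14+G_t-\Delta\,\mathbb I\{i=\chi\}$, clipped to $[0,\frac12]$.

Give the player the unclipped value of its choice. Given the past, this value is Gaussian with variance $\zeta^2$. Its conditional means under $\chi=0$ and $\chi=1$ differ by at most $2\Delta$. They coincide unless $t^-=0$ or $i_t\ne i_{t^-}$.

There are $n$ rounds with $t^-=0$. The intervals $(t^-,t]$ of a given length are disjoint, so each switch lies in at most $n$ of them. The additional observed process contributes no relative entropy. By the chain rule, the two relative entropies between the laws of the history under $\chi=0$ and $\chi=1$ have average at most

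$$\frac{2\Delta^2}{\zeta^2}\,n\,(\mathbb EM+1)\le\frac12 .$$

Pinsker's inequality bounds the distance between these laws by $\frac12$. Hence $\Pr(i_t\ne\chi)\ge\frac14$ for every $t$.

Finally, $\mathrm{Var}\,G_t\le n\zeta^2$, so $\Pr(|G_t|>\frac18)\le\frac1{16}$. Outside this event there is no clipping. Each round therefore contributes at least $3\Delta/16$ in expectation, and $\Delta T=T/(64n\sqrt m)$. ∎
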